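# INFINITE SYSTEMS OF PARAMETRIC STRONG QUASI-EQUILIBRIUM PROBLEMS WITH LOCAL INTERACTIONS: LIMIT SYSTEMS AND WELL-POSEDNESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize Levitin-Polyak well-posedness, in the uniform metric, for semicontinuous systems of parametric strong quasi-equilibrium problems with possibly infinitely many components. Outside a finite core, the components are assumed to share a compact action set and to interact in a uniformly local and continuous way. Each has its own parameter in a compact space, and a connected set of parameter values suffices to put it in equilibrium at any configuration. Such a system is well-posed in the generalized sense if and only if approximate solutions exist, the core coordinates satisfy the Furi-Vignoli condition, and every limit system at infinity has at most one solution for every parameter. If the system is always solvable and the core condition holds, then it is well-posed in the generalized sense either at every parameter or at almost none. For infinite periodic systems of this class, generalized well-posedness, well-posedness and unique solvability coincide.

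2020 *Mathematics Subject Classification*: 49J40, 49K40, 90C33.

*Key words and phrases*: System of quasi-equilibrium problems, Levitin-Polyak well-posedness, Kuratowski measure of noncompactness, Limit system, Zero-one law.

## 1. INTRODUCTION

Equilibrium problems in the sense of Blum and Oettli [1] include variational inequalities and Nash games. Their well-posedness theory descends from the work of Tykhonov [2] and of Levitin and Polyak [3] on minimization, and from the criterion of Furi and Vignoli [4] in terms of a measure of noncompactness. Vector quasi-equilibria and inclusions were treated in [5, 6], and systems in [7, 8, 9].

Chen and Liou [10] studied a system of parametric strong quasi-equilibrium problems (SPSQEP) with an arbitrary index set. Their Theorem 4.5 characterizes generalized Levitin-Polyak (L-P) well-posedness by the Furi-Vignoli condition at every parameter. Their Theorems 4.7 and 4.10 replace this condition by uniqueness or existence of exact solutions, provided an approximating solution set is bounded. Results of both kinds have since been obtained for split problems; see [11, 12].

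The passage to exact solutions in [10] extracts convergent subsequences from bounded sequences, and so requires finite dimension. For an infinite system the tolerance is common to all components, and the corresponding metric is the uniform one. In that metric uniqueness no longer implies well-posedness, even for scalar actions in $[0,1]$ (Example 4.7). We know of no necessary and sufficient replacement in the literature. Recent work on large sparse networks [13, 14] concerns convergence of equilibria under contraction or order assumptions.

The purpose of this paper is to give such a replacement. We assume semicontinuity (H1), compact actions and uniformly local interactions outside a finite core (H2), and controllability by a connected set of parameters (H3). The last two assumptions are void for finite systems. Under these assumptions we prove the following.

1. Generalized L-P well-posedness is equivalent to three conditions together: existence of approximate solutions, the Furi-Vignoli condition in the core coordinates only, and uniqueness for all limit systems (Theorem 4.3).
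2. Suppose that the system is always solvable and the core condition holds. Then the Furi-Vignoli test need only be passed on a non-null set of parameters, without perturbing the parameter, and with countable covers in place of finite ones (Theorems 4.2 and 4.3).
3. For infinite periodic systems without a core, generalized well-posedness already forces uniqueness, and uniqueness yields well-posedness uniformly in the parameter (Corollary 4.6).

No monotonicity, convexity or differentiability is assumed. For finite systems with complete action sets, Theorem 4.3 contains Theorem 4.5 of [10], and in finite dimension it contains Theorems 4.7 and 4.10.

Limit systems are modelled on the limit operators of linear Fredholm theory [15, 16], in the ultrafilter form of Špakula and Willett [17]. Limit problems were used to characterize properness of quasilinear elliptic operators by Rabier and Stuart [18]. Our sufficiency proof is a compactness argument in that tradition. The main work is necessity. The slowly varying cut-offs of the linear theory do not preserve approximate solutions here. We replace them by a slow interpolation along a chain of exact solutions, which we find by a probabilistic argument. We also paste together independent local alternatives, a device familiar from the Garden of Eden theorem [19].

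## 2. PRELIMINARIES

Let $I$ be a nonempty set and $\Lambda$ a metric space. For $i\in I$, let $X_i$ be a normed space, $Y_i$ a Hausdorff topological vector space and $Z_i$ a topological vector space. Let $H_i\subseteq X_i$ and $K_i\subseteq Y_i$ be nonempty. We give $K=\prod K_i$ the product topology. Unless stated otherwise, $H=\prod H_i$ carries the uniform distance
$$d(x,x')=\sup_{i\in I}\|x_i-x_i'\|\in[0,\infty].$$
Closed balls are denoted by $B(\cdot,\cdot)$.

The data are mappings with nonempty values
$$\Gamma_i:H\times\Lambda\to2^{H_i},\quad T_i:H\times\Lambda\to2^{K_i},\quad F_i:H\times K\times H_i\to2^{Z_i},\quad \Psi_i:H\times H_i\to2^{Z_i},$$
together with closed convex cones $C_i(x)\subsetneq Z_i$ and vectors $e_i(x)\in\operatorname{int}C_i(x)$, for $x\in H$. Put $G_i(x,y,z)=F_i(x,y,z)+\Psi_i(x,z)$.

For $p\in\Lambda$, problem (SPSQEP) asks for $x\in H$ and $y\in\prod T_i(x,p)$ such that, for all $i\in I$,
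$$x_i\in\Gamma_i(x,p),\qquad G_i(x,y,z)\subseteq C_i(x)\quad\forall z\in\Gamma_i(x,p).$$
The set of such $x$ is $S(p)$. For $\epsilon>0$, let $E(p,\epsilon)$ be the set of $x$ for which some $y\in\prod T_i(x,p)$ satisfies, for all $i\in I$,
$$\operatorname{dist}(x_i,\Gamma_i(x,p))\le\epsilon,\qquad G_i(x,y,z)+\epsilon e_i(x)\subseteq C_i(x)\quad\forall z\in\Gamma_i(x,p).\tag{2.1}$$
These sets increase with $\epsilon$ and contain $S(p)$. As in [10], put
$$\Omega_p(\delta,\epsilon)=\bigcup_{p'\in B(p,\delta)}E(p',\epsilon).$$

A special case is the system of variational inequalities with loads $p_j$ over a compact convex set $A\subseteq\mathbb R^k$: find $x\in A^I$ with
$$\langle f_j(x)-p_j,\ z-x_j\rangle\ge0\qquad\forall z\in A,\ j\in I.\tag{2.2}$$
Here $\Gamma_j=A$, $T_j=\{f_j(x)-p_j\}$, $G_j=\{\langle y_j,z-x_j\rangle\}$, $C_j=[0,\infty)$ and $e_j=1$.

**Definition 2.1** ([10]). A sequence $x^n\in E(p^n,\epsilon_n)$ with $p^n\to p$ and $\epsilon_n\to0$ is an *approximating sequence at $p$*. The system is *generalized L-P well-posed at $p$* if $S(p)\ne\emptyset$ and every such sequence has a subsequence converging to a point of $S(p)$. It is *L-P well-posed at $p$* if $S(p)$ is a singleton to which every such sequence converges. We omit "at $p$" when the property holds at every $p$.

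**Definition 2.2.** The Kuratowski measure $\mathscr M(O)\in[0,\infty]$ is the infimum of the $c>0$ such that $O$ is covered by finitely many sets of diameter at most $c$. Put
$$\kappa(p)=\inf_{\delta,\epsilon>0}\mathscr M(\Omega_p(\delta,\epsilon)).$$
The *Furi-Vignoli condition* at $p$ is $\kappa(p)=0$.

A *$c$-cover* is a cover by countably many sets of diameter at most $c$. The system is *asymptotically separable at $p$* if for each $c>0$ some $E(p,\epsilon)$ has a $c$-cover. This is implied by $\kappa(p)=0$.

**Fact 2.3** (Arsenin-Kunugui; [20, Theorem 18.18]). If $\mathcal X,\mathcal Y$ are Polish spaces and all sections $\mathcal G_q$, $q\in\mathcal X$, of a Borel set $\mathcal G\subseteq\mathcal X\times\mathcal Y$ are nonempty and $\sigma$-compact, then there is a Borel map $s$ with $s(q)\in\mathcal G_q$ for all $q$.

We also need an elementary property of product measures.

**Lemma 2.4.** *Let $\mathbb P$ be a product probability on a countable product $\prod_j\Sigma_j$ of finite sets, each point of each factor having mass at least $\beta>0$. Let $W_1,W_2,\dots$ be disjoint sets of at most $N$ indices. For a Borel set $O$, let $O^{[m]}$ consist of the points all of whose modifications on $W_m$ belong to $O$. Then $\mathbb P(O\setminus O^{[m]})\to0$.*

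*Proof.* Given $\gamma>0$, choose $O'$ depending on finitely many coordinates with $\mathbb P(O\triangle O')<\gamma$. For large $m$, none of these coordinates lies in $W_m$. Then every point of $O\setminus O^{[m]}$ has a modification on $W_m$, possibly itself, in $O\triangle O'$. By Fubini's theorem, the set of points having such a modification has measure at most $\beta^{-N}\gamma$. ∎

## 3. APPROXIMATING SOLUTIONS AND LIMIT SYSTEMS OF (SPSQEP)

Our first assumption follows from the hypotheses of [10, Theorem 4.5] and completeness, which the proof there also uses.

**(H1)** For every $i$, the set $H_i$ is complete, $\Gamma_i$ is lower semicontinuous with closed graph, $T_i$ is upper semicontinuous with compact values, $G_i$ is lower semicontinuous, $C_i$ has closed graph, and $e_i$ is continuous.

The next two statements use standard arguments. Unlike [10], they put no restriction on $\Lambda$.

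**Lemma 3.1.** *Under* (H1), *the limit of a convergent approximating sequence at $p$ belongs to $S(p)$.*

*Proof.* Let $x^n\in E(p^n,\epsilon_n)$ converge to $x$, and let $y^n$ be as in (2.1). The closed graph of $\Gamma_i$ gives $x_i\in\Gamma_i(x,p)$.

The image under $T_i$ of the compact set $\{(x^n,p^n):n\ge1\}\cup\{(x,p)\}$ is compact. By Tychonoff's theorem a subnet $y^\alpha$ converges to some $y$. We have $y_i\in T_i(x,p)$, because $T_i$ has closed graph.

Let $z\in\Gamma_i(x,p)$ and $w\in G_i(x,y,z)$. Lower semicontinuity gives $z^n\in\Gamma_i(x^n,p^n)$ tending to $z$ and, along a further subnet, $w^\alpha\in G_i(x^\alpha,y^\alpha,z^\alpha)$ tending to $w$. Since $w^\alpha+\epsilon_\alpha e_i(x^\alpha)\in C_i(x^\alpha)$, we obtain $w\in C_i(x)$. ∎

**Theorem 3.2.** *Under* (H1), *the system is generalized L-P well-posed at $p$ if and only if all $\Omega_p(\delta,\epsilon)$, $\delta,\epsilon>0$, are nonempty and $\kappa(p)=0$. It is L-P well-posed at $p$ if and only if, in addition, $S(p)$ has at most one point.*

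*Proof.* Suppose that the two conditions hold. Approximating sequences exist, and each lies eventually in any given $\Omega_p(\delta,\epsilon)$. Each is therefore totally bounded and has a convergent subsequence. By Lemma 3.1 the limit is in $S(p)$.

Conversely, generalized well-posedness makes $S(p)$ nonempty and compact. For every $c>0$, some $\Omega_p(1/n,1/n)$ lies within distance $c$ of $S(p)$, since otherwise an approximating sequence would stay away from $S(p)$. Hence $\kappa(p)\le2c$.

The last assertion follows by applying the first to subsequences. ∎

We now write $I$ as the disjoint union of a finite *core* $I_0$ and a set $J$. If $J=\emptyset$, we put $\Lambda_0=\Lambda$, and (H2) and (H3) below impose nothing.

**(H2)** (a) The set $I$ has a metric $\varrho$ with $N(R):=\sup_i|B(i,R)|<\infty$ for every $R$. The sets $H_i$, $i\in I_0$, are separable. For $j\in J$, the set $H_j$ is one fixed compact subset $A$ of a normed space. Moreover, $\Lambda=\Lambda_0\times P^J$ with the supremum metric, where $\Lambda_0$ is a metric space and $P$ is a compact metric space. We write $p=(\tau,q)$ and $p_j=q_j$.

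(b) There is a finite set $I_1\supseteq I_0$ such that the data with index in $I_0$ depend on $(x,y,p)$ only through $x|_{I_1}$, $y|_{I_0}$ and $\tau$. The data with index $j\in J$ depend on $(y,p)$ only through $(y_j,p_j)$.

(c) For $j\in J$ and $\lambda\in P$, define the *residual*
$$r_j(x,\lambda)=\min\bigl\{1,\ \inf\{\epsilon>0:\text{(2.1) holds for the index }j,\text{ with }p_j=\lambda\text{ and some }y_j\in T_j(x,p)\}\bigr\}.$$
For each $\eta>0$ there are $L,\theta>0$ such that, for all $j\in J$,
$$|r_j(x,\lambda)-r_j(x',\lambda')|\le\eta\quad\text{if }d(\lambda,\lambda')\le\theta\text{ and }\max_{k\in B(j,L)}\|x_k-x_k'\|\le\theta.\tag{3.1}$$

**(H3)** There is a connected set $P_0\subseteq P$ such that for every $x\in H$ and $j\in J$ some $\lambda\in P_0$ satisfies $r_j(x,\lambda)=0$.

We shall use two immediate observations. If $x\in E(p,\epsilon)$, then $r_j(x,p_j)\le\epsilon$ for all $j\in J$. Conversely, if $\epsilon\le1$, the core conditions in (2.1) hold, and $r_j(x,p_j)<\epsilon$ for all $j\in J$, then $x\in E(p,\epsilon)$.

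**Remark 3.3.** (i) Consider (2.2) on an index space as in (H2)(a), with $I_0=\emptyset$. Suppose that $|f_j|\le M$ and that the $f_j$ satisfy the analogue of (3.1). Let $P=P_0$ be the ball of radius $M$. Then
$$r_j(x,\lambda)=\min\Bigl\{1,\max_{z\in A}\langle f_j(x)-\lambda,x_j-z\rangle\Bigr\},$$
and (H1)-(H3) hold, with $\lambda=f_j(x)$ in (H3). Also $S(p)\ne\emptyset$. This follows from Tychonoff's fixed point theorem applied to $x\mapsto(\Pi_A(x_j-f_j(x)+p_j))_j$, where $\Pi_A$ is the metric projection.

(ii) Suppose that the $Y_j$ are normed, and that the $Z_j$, $C_j$, $e_j$ equal a fixed normed space, cone $C$ and vector $e$. The function $\psi(w)=\inf\{t:w+te\in C\}$ is Lipschitz, and
$$r_j=\min\Bigl\{1,\max\Bigl\{\operatorname{dist}(x_j,\Gamma_j),\ \inf_{y_j\in T_j}\sup_{z\in\Gamma_j}\sup\psi(G_j(x,y,z))\Bigr\}\Bigr\}.$$
Thus (3.1) holds when $\Gamma_j,T_j,G_j$ satisfy the corresponding uniform estimates, in all their arguments, for the Hausdorff distance. Condition (H3) holds if $A$ is connected, $G_j(x,y,x_j)\subseteq C$ always, and there is a continuous map $b\mapsto\lambda(b)$ from $A$ to $P$ such that $p_j=\lambda(b)$ gives $\Gamma_j=\{b\}$.

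We next construct the limit systems. Assume (H2), and fix a free ultrafilter $\mathcal U$ on $\mathbb N$. Let $(i_n)$ be a sequence in $J$ taking each value only finitely often. Let $\hat I$ be the set of sequences $j=(j_n)$ in $J$ with $\sup_n\varrho(i_n,j_n)<\infty$, two sequences being identified when they agree for $\mathcal U$-almost all $n$.

For any $j\in\hat I$ and $R>0$, the balls $B(j_n,R)$ lie in $J$ for large $n$, and they can be listed by $N(R)$ elements of $\hat I$. In particular, $\hat I$ is countable.

Sequences $x^n\in H$ and $p^n\in\Lambda$ have *limits* $\xi\in A^{\hat I}$ and $\pi\in P^{\hat I}$, given by
$$\xi_j=\lim_{\mathcal U}x^n_{j_n},\qquad\pi_j=\lim_{\mathcal U}p^n_{j_n}.$$
Every pair $(\xi,\pi)$ arises in this way. Indeed, enumerate $\hat I$, and at stage $n$ assign the prescribed values at the $n$th terms of the first $n$ elements, giving priority to the earlier element when two terms coincide. Put
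$$\hat r_j(\xi,\pi_j)=\lim_{\mathcal U}r_{j_n}(x^n,p^n_{j_n}).$$
By (3.1) and the finite listing of balls, this does not depend on the sequences representing $\xi$ and $\pi_j$.

**Definition 3.4.** The *limit system* along $(i_n)$, with parameter $\pi\in P^{\hat I}$, asks for $\xi\in A^{\hat I}$ with $\hat r_j(\xi,\pi_j)=0$ for all $j\in\hat I$. We consider the condition

**(U)** Every limit system has at most one solution for every parameter.

If $J$ is finite, there are no limit systems and (U) holds.

**Lemma 3.5.** *Suppose that* (H2) *holds and* (U) *fails. Then there is $c>0$ with the following property. For all $R,\eta>0$ there are infinitely many $i\in J$ for which some $u,v\in H$ and $\lambda\in P^J$ satisfy*
$$\|u_i-v_i\|>4c,\qquad r_j(u,\lambda_j)\le\eta,\quad r_j(v,\lambda_j)\le\eta\quad\forall j\in B(i,R)\cap J.\tag{3.2}$$

*Proof.* Take two solutions of a limit system with the same parameter that differ by more than $4c$ at some $(j_n)\in\hat I$. Represent them and their parameter by sequences. By the finite listing of balls, (3.2) holds with $i=j_n$ for $\mathcal U$-almost all $n$. These $j_n$ take infinitely many values. ∎

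## 4. LEVITIN-POLYAK WELL-POSEDNESS FOR (SPSQEP)

Let $\mathrm{pr}_0$ be the projection onto the core coordinates, and put
$$\kappa_0(p)=\inf_{\delta,\epsilon>0}\mathscr M(\mathrm{pr}_0\,\Omega_p(\delta,\epsilon)).$$
Thus $\kappa_0=0$ if $I_0=\emptyset$. Let $\omega(p)$ be the supremum, over all limit systems, of the uniform distance between two solutions whose parameter is the limit of the constant sequence $p$. We take $\sup\emptyset=0$.

We begin with a bound that does not require (H3).

**Theorem 4.1.** *Under* (H2), *for every $p\in\Lambda$,*
$$\kappa_0(p)\le\kappa(p)\le\max\{\kappa_0(p),\omega(p)\}.$$

*Proof.* The first inequality is clear. Let $c>\max\{\kappa_0(p),\omega(p)\}$. We claim that there are a finite set $Q\subseteq J$ and $\epsilon>0$ such that
$$\|u_j-v_j\|\le c\qquad\forall u,v\in\Omega_p(\epsilon,\epsilon),\ j\in J\setminus Q.$$
Otherwise there are $u^n,v^n\in\Omega_p(1/n,1/n)$ and distinct $i_n\in J$ with $\|u^n_{i_n}-v^n_{i_n}\|>c$. The limits of $u^n$ and $v^n$ solve the limit system along $(i_n)$ whose parameter is the limit of $p$. This contradicts $c>\omega(p)$.

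After decreasing $\epsilon$, both $\mathrm{pr}_0\,\Omega_p(\epsilon,\epsilon)$ and $A^Q$ have finite covers by sets of diameter at most $c$. Together they give such a cover of $\Omega_p(\epsilon,\epsilon)$. ∎

Fix any Borel probability $\nu$ on $P$ with full support. The next theorem is the central step of the paper.

**Theorem 4.2.** *Suppose that* (H1)-(H3) *hold and* (U) *fails. Let $\tau\in\Lambda_0$ be such that $S(\tau,q)\ne\emptyset$ and $\kappa_0(\tau,q)=0$ for every $q\in P^J$. Then, for $\nu^J$-almost every $q$, the system is not asymptotically separable at $(\tau,q)$. In particular, $\kappa(\tau,q)>0$ almost everywhere.*

*Proof.* We omit $\tau$ from the notation. Suppose that the set $\Theta$ of those $q$ at which the system is asymptotically separable is not contained in a null set. We do not assume that $\Theta$ is measurable.

*Step 1. A Borel selection.* In the product topologies, $P^J$ and $H$ are Polish, and every $r_j$ is continuous by (3.1). We show that the graph of $S$ is closed for these topologies.

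Let $x^n\in S(q^n)$ and let $(q^n,x^n)\to(q,x)$ coordinatewise. Then $r_j(x,q_j)=0$ for all $j\in J$. Let $\tilde x^n$ equal $x^n$ on $I_1$ and $x$ elsewhere. These points converge uniformly to $x$ and satisfy the core conditions, and $\sup_jr_j(\tilde x^n,q_j)\to0$ by (3.1). Lemma 3.1 gives $x\in S(q)$.

Since $\kappa_0(q)=0$, the set $\mathrm{pr}_0S(q)$ is totally bounded. Hence $S(q)$ is compact in the product topology. Fact 2.3 provides a Borel map $s$ with $s(q)\in S(q)$ for all $q$.

*Step 2. Reduction to finitely many parameter values.* Let $c$ be as in Lemma 3.5. A countable union of null sets is null, so we can make the following choices in order.

- Choose $\epsilon\in(0,1)$ and a non-null set $\Theta_1\subseteq\Theta$ on which $E(q,\epsilon)$ has a $c$-cover.
- Put $\eta=\epsilon/6$, and take $L,\theta$ from (3.1).
- Choose $\epsilon'\in(0,1)$ and a non-null set $\Theta_2\subseteq\Theta_1$ on which $E(q,\epsilon')$ has a $\theta$-cover.
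- Choose $\delta\in(0,\theta]$ such that $|r_j(x,\lambda)-r_j(x,\lambda')|\le\epsilon'/2$ for all $j$ and $x$ whenever $d(\lambda,\lambda')\le\delta$.

Let $D\subseteq P$ be a maximal set with mutual distances greater than $\delta/4$; it is finite. Let $\varphi:P\to D$ be a Borel nearest-point map. Then $d(\lambda,\varphi(\lambda))\le\delta/4$. Each fibre of $\varphi$ contains an open ball and so has positive measure.

Write $b\sim b'$ for $b,b'\in D$ if $d(b,b')\le3\delta/4$, and extend this relation coordinatewise to products. Any two points of $P_0$ are joined by a chain in $P_0$ with steps at most $\delta/4$. Consequently, any two points of $\varphi(P_0)$ are joined by a $\sim$-path in $D$ of exactly $n:=|D|$ steps, repetitions being allowed.

Apply $\varphi$ coordinatewise and put $\Theta'=\varphi(\Theta_2)\subseteq D^J$. This set is non-null for $(\varphi_*\nu)^J$. If $q\in\Theta_2$ and $a'\sim\varphi(q)$, then $d(a',q)\le\delta$. Hence $S(a')\subseteq E(q,\epsilon')$ and $E(a',4\eta)\subseteq E(q,\epsilon)$. For every $a\in\Theta'$ we conclude that
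$$\bigcup_{a'\sim a}S(a')\ \text{ has a }\theta\text{-cover},\tag{4.1}$$
$$E(a',4\eta)\ \text{ has a }c\text{-cover for each }a'\sim a.\tag{4.2}$$

Put $R=(2n+3)L$. By Lemma 3.5 there are indices $i_1,i_2,\dots$, each admitting data as in (3.2), such that the balls $B(i_m,R+L)$ are pairwise disjoint and miss $I_1$. Put $W_m=B(i_m,R)$.

*Step 3. Local alternatives.* Say that $a'\in D^J$ *splits in $W_m$* if there is $\bar x\in H$ such that
$$\bar x=s(a')\text{ off }W_m,\qquad d(\bar x,s(a'))>c,\qquad r_j(\bar x,a'_j)<3\eta\quad\forall j\in B(i_m,R+L).$$
This is an open condition on the pair $(a',s(a'))$ in the product topology. It therefore defines a Borel set of points $a'$. We claim:
$$\text{if }a\in\Theta'\text{ and }a'\sim a,\text{ then }a'\text{ splits in only finitely many }W_m.\tag{4.3}$$

Suppose instead that $a'$ splits in $W_m$, with witness $\bar x^m$, for all $m$ in an infinite set. For each subset $M$ of that set, let $x^M$ equal $\bar x^m$ on $W_m$ for $m\in M$, and $s(a')$ elsewhere.

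Each ball $B(j,L)$ meets at most one $W_m$. On this ball, $x^M$ agrees either with $s(a')$ or with some $\bar x^m$ for which $j\in B(i_m,R+L)$. Thus $r_j(x^M,a'_j)<4\eta$ for all $j\in J$. The core conditions are unchanged, so $x^M\in E(a',4\eta)$. These uncountably many points have mutual distances greater than $c$, contrary to (4.2).

*Step 4. A stable window.* We show that there are $m$ and $\zeta\in D^{J\setminus W_m}$ such that
$$d\bigl(s(\sigma,\zeta),s(\sigma',\zeta)\bigr)\le\theta\quad\text{whenever }\sigma\sim\sigma'\text{ in }D^{W_m},\tag{4.4}$$
$$(\sigma,\zeta)\text{ does not split in }W_m\text{ for any }\sigma\in D^{W_m}.\tag{4.5}$$

Let $\Sigma=\{(b,b')\in D^2:b\sim b'\}$. Choose $b$ with law $\varphi_*\nu$, and then $b'$ uniformly among the points with $b'\sim b$. This gives every point of $\Sigma$ positive mass. Let $\mathbb P$ be the product law on $\Sigma^J$, whose points we write as $(a,a')$. Given $a$, the conditional law $\mathbb P_a$ of $a'$ is a product of uniform measures.

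Let $\Xi_m$ be the set of $(a,a')$ for which some $a''\sim a$, equal to $a'$ off $W_m$, satisfies $d(s(a'),s(a''))>\theta$. This set is Borel, because $d$ is lower semicontinuous in the product topology.

Fix $a\in\Theta'$. For the same reason, the sets of the cover in (4.1) may be taken closed in the product topology. Their preimages under $s$ yield a countable Borel partition $\{O_l\}$ of $\{a':a'\sim a\}$ with $\operatorname{diam}s(O_l)\le\theta$. Lemma 2.4 and dominated convergence give
$$\mathbb P_a(\Xi_m)\le\sum_l\mathbb P_a\bigl(O_l\setminus O_l^{[m]}\bigr)\longrightarrow0.$$
Thus the Borel set $\mathcal K=\{a:\mathbb P_a(\Xi_m)\to0\}$ contains $\Theta'$, and $\mathbb P(\Xi_m\cap\{a\in\mathcal K\})\to0$. Pass to a subsequence of the windows along which these probabilities are summable. Then almost every $(a,a')$ with $a\in\mathcal K$ belongs to only finitely many $\Xi_m$.

Define the Borel sets
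$$\mathcal E_k=\{(a,a'):\text{for all }m\ge k,\ (a,a')\notin\Xi_m\text{ and }a'\text{ does not split in }W_m\}.$$
By (4.3), their union contains $\{(a,a'):a\in\Theta'\}$ up to a null set. The latter set is non-null by Fubini's theorem. Hence $\mathbb P(\mathcal E_k)>0$ for some $k$.

By Lemma 2.4 there are $m\ge k$ and $(a,a')\in\mathcal E_k^{[m]}$. Let $\zeta$ be the restriction of $a'$ to $J\setminus W_m$. For any $\sigma\in D^{W_m}$, replacing $(a,a')$ on $W_m$ by $(\sigma,\sigma)$ gives a point of $\mathcal E_k$. This proves (4.5). Taking $a''=(\sigma',\zeta)$ in the definition of $\Xi_m$ proves (4.4).

*Step 5. Slow interpolation.* Write $i=i_m$, $W=W_m$ and $t(j)=\varrho(i,j)$. Let $u,v,\lambda$ satisfy (3.2), and fix $b\in\varphi(P_0)$. Define $a^0\in D^J$ by
$$a^0_j=\varphi(\lambda_j)\ \text{ if }t(j)\le nL,\qquad a^0_j=b\ \text{ at the other points of }W,\qquad a^0=\zeta\ \text{ off }W.$$
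Put $x^0=s(a^0)$. We shall prove that
$$\|u_i-x^0_i\|\le2c.\tag{4.6}$$
The same argument applies to $v$, with the same $x^0$. This gives $\|u_i-v_i\|\le4c$, contradicting (3.2).

Let $w$ equal $u$ where $t\le(n+1)L$ and $x^0$ elsewhere. Put
$$V=\{j:nL<t(j)\le(n+2)L\}\subseteq W.$$
For each $j\in V$, use (H3) to choose $\lambda_j'\in P_0$ with $r_j(w,\lambda_j')=0$, and join $b$ to $\varphi(\lambda_j')$ by a path of $n$ steps. This produces $a^0\sim a^1\sim\dots\sim a^n$, all equal off $V$, with $a^n_j=\varphi(\lambda'_j)$ on $V$. Put $x^k=s(a^k)$. By (4.4), $d(x^k,x^{k+1})\le\theta$.

For $h\in\{0,n+3\}$ and $j\in I$, define
$$k_h(j)=\min\bigl\{n,\max\{0,\lfloor t(j)/L\rfloor-h\}\bigr\},\qquad g^h_j=x_j^{k_h(j)}.$$
On $B(j,L)$, the function $k_h$ differs from $k_h(j)$ by at most one. So $g^h$ is within $\theta$ of $x^{k_h(j)}$ on that ball, and (3.1) yields
$$r_j\bigl(g^h,a_j^{k_h(j)}\bigr)\le\eta\qquad\forall j\in J.\tag{4.7}$$

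First take $h=0$. We have $k_0=n$ wherever $t\ge nL$, in particular on $V$ and off $W$. Therefore $r_j(g^0,a^n_j)\le\eta$ for all $j\in J$, and $g^0=x^n$ off $W$. Also $g^0_i=x^0_i$. Since $a^n$ does not split in $W$,
$$\|x^0_i-x^n_i\|\le c.\tag{4.8}$$

Next, let $\bar x$ equal $u$ where $t\le(n+1)L$ and $g^{n+3}$ elsewhere. Then $\bar x=w$ where $t<(n+4)L$, and $\bar x=x^n$ off $W$. We estimate its residuals at $j\in J$ using (3.1).

- If $t(j)\le nL$, then $\bar x=u$ on $B(j,L)$ and $a^n_j=\varphi(\lambda_j)$. By (3.2), $r_j(\bar x,a_j^n)\le2\eta$.
- If $j\in V$, then $\bar x=w$ on $B(j,L)$ and $a^n_j=\varphi(\lambda_j')$. Hence $r_j(\bar x,a_j^n)\le\eta$.
- If $t(j)>(n+2)L$, then $\bar x=g^{n+3}$ on $B(j,L)$, and $a_j^k$ does not depend on $k$. By (4.7), $r_j(\bar x,a_j^n)\le2\eta$.

Since $a^n$ does not split in $W$, we get $\|u_i-x_i^n\|\le c$. Together with (4.8), this proves (4.6). ∎

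We can now state the main result.

**Theorem 4.3.** *Under* (H1)-(H3), *the following statements are equivalent.*

(i) *(SPSQEP) is generalized L-P well-posed.*

(ii) *For every $p$, all $\Omega_p(\delta,\epsilon)$, $\delta,\epsilon>0$, are nonempty and $\kappa_0(p)=0$; moreover,* (U) *holds.*

(iii) *For every $p$, $S(p)\ne\emptyset$ and $\kappa_0(p)=0$; moreover, for some $\tau\in\Lambda_0$, the system is asymptotically separable at $(\tau,q)$ for all $q$ in a set that is not $\nu^J$-null.*

*The system is L-P well-posed if and only if these statements hold and every $S(p)$ has at most one point.*

*Proof.* Condition (U) gives $\omega(p)=0$ for every $p$. Thus (ii) implies (i) by Theorems 4.1 and 3.2. If (i) holds, then $S(p)\ne\emptyset$ and $\kappa(p)=0$ for all $p$, which gives (iii). Theorem 4.2 shows that (iii) implies (ii). The last assertion follows from Theorem 3.2. ∎

In particular, suppose that (H1)-(H3) hold, and that $S(p)\ne\emptyset$ and $\kappa_0(p)=0$ for all $p$. Theorems 4.2 and 4.3 give a zero-one law. Either the system is generalized L-P well-posed at every parameter, or, for each $\tau$, it fails to be so at $(\tau,q)$ for almost every $q$.

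For finite $I$, take $I_0=I$. Then (i)⇔(ii) is the criterion of [10, Theorem 4.5], and the next corollary gives [10, Theorems 4.7 and 4.10] in finite dimension.

**Corollary 4.4.** *Assume* (H1)-(H3). *Let $X_i$ be finite dimensional for $i\in I_0$, and suppose that for each $p$ some $\Omega_p(\delta,\epsilon)$, $\delta,\epsilon>0$, is bounded. Then the system is generalized L-P well-posed if and only if every $S(p)$ is nonempty and* (U) *holds. It is L-P well-posed if and only if every $S(p)$ is a singleton and* (U) *holds.*

*Proof.* The assumptions give $\kappa_0=0$, so Theorem 4.3 applies. ∎

When there is no core we take $\Lambda=P^I$. Well-posedness is then automatically uniform in the parameter.

**Corollary 4.5.** *Assume* (H1)-(H3) *with $I_0=\emptyset$, and let every $S(p)$ be nonempty. The following statements are equivalent.*

(i) *The system is L-P well-posed.*

(ii) *Every $S(p)$ is a singleton and* (U) *holds.*

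(iii) $\sup_p\operatorname{diam}\Omega_p(\delta,\epsilon)\to0$ *as* $(\delta,\epsilon)\to(0,0)$.

*Proof.* Theorem 4.3 gives (i)⇔(ii), and Theorem 3.2 gives (iii)⇒(i). If (iii) fails, there are $c>0$, $p^n\in\Lambda$, $u^n,v^n\in\Omega_{p^n}(1/n,1/n)$ and $i_n\in I$ with $\|u^n_{i_n}-v^n_{i_n}\|>c$. After passing to a subsequence, the $i_n$ are either distinct or all equal.

In the first case we obtain two solutions of a limit system with the same parameter. In the second, coordinatewise limits give a parameter $p$ and two distinct points whose residuals at $p$ all vanish. These points belong to $S(p)$, by Lemma 3.1 applied to constant sequences. In both cases (ii) fails. ∎

Call a system without a core *periodic* if a group of isometries of $I$ has finitely many orbits and satisfies $r_{gj}(gx,\lambda)=r_j(x,\lambda)$, where $(gx)_{gj}=x_j$.

**Corollary 4.6.** *Assume* (H1)-(H3) *for a periodic system with $I$ infinite, and let every $S(p)$ be nonempty. The following statements are equivalent.*

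(i) *Every $S(p)$ is a singleton.*

(ii) *The system is L-P well-posed.*

(iii) *The system is generalized L-P well-posed.*

(iv) *The system is asymptotically separable on a non-null set of parameters.*

*In this case $\sup_p\operatorname{diam}\Omega_p(\delta,\epsilon)\to0$ as $(\delta,\epsilon)\to(0,0)$.*

*Proof.* Assume (i). In the proof of Corollary 4.5, we may move the $i_n$ into a finite set of orbit representatives without changing the residual bounds. Only the second case then occurs. This proves the uniform convergence, and hence (ii). Clearly (ii)⇒(iii)⇒(iv).

By Theorem 4.3, (iv) implies (U). Some orbit is infinite and balls are finite, so every orbit is infinite. Suppose that $u,v\in S(p)$ and $u_i\ne v_i$. Choose group elements $g_n$ with the points $g_ni$ distinct. The limits of $g_nu$ and $g_nv$ are different solutions of the limit system along $(g_ni)$, with parameter the limit of $g_np$. This contradicts (U) and proves (i). ∎

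The first example shows that (U) cannot be omitted from Corollary 4.4.

**Example 4.7.** In (2.2), take $I=\{0,1,2,\dots\}$, $A=[0,1]$, $P=[-1,1]$ and $f_j(x)=x_j-x_{j-1}$, with $x_{-1}=0$. For every $p$ the unique solution is given recursively by $x_j=\Pi_A(x_{j-1}+p_j)$.

The limit systems are the same inequalities on $\mathbb Z$. For the zero parameter, all constant sequences solve them. By Theorem 4.2, generalized well-posedness fails at almost every $p$.

At $p=0$ the failure is explicit. The points $x^n_j=\min\{1,j/n\}$ belong to $E(0,1/n)$ and stay at distance $1$ from the solution $0$. With $\Lambda=\{0\}$, the hypotheses of [10, Theorem 4.7] hold. That theorem therefore does not extend to infinite $I$ in the uniform metric.

The second example has no strong monotonicity, and its coupling may be arbitrarily large.

**Example 4.8.** In (2.2), take $I=\mathbb Z$, $A=[-1,1]$, any $\beta\in\mathbb R$, and
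$$f_j(x)=x_j^3+\beta(x_{j+1}-x_{j-1}),\qquad P=[-1-2|\beta|,\ 1+2|\beta|].$$
If $u,v\in S(p)$ and $w=u-v$, then $(f_j(u)-f_j(v))w_j\le0$ for all $j$. Using $(u_j^3-v_j^3)w_j\ge w_j^4/4$ and summing, we get
$$\frac14\sum_{|j|\le N}w_j^4\le|\beta|\bigl(|w_Nw_{N+1}|+|w_{-N}w_{-N-1}|\bigr).$$
The right side is bounded, so $w\in\ell^4$. The right side then tends to zero, so $w=0$. By Remark 3.3 and Corollary 4.6, the system is L-P well-posed, uniformly in $p$.

Finally, the necessity of (U) depends on both parts of (H3) and on (3.1).

**Example 4.9.** Let $I=\mathbb Z$ and $I_0=\emptyset$. Let $A$ be $\{0,1\}$ or $[0,1]$, and let $P=A\cup\{*\}$, where $*$ is isolated. Put $h_j(x,b)=|x_j-b|$ for $b\in A$. Put $h_j(x,*)=0$ if $x_j=x_{j-1}$, and $h_j(x,*)=1$ otherwise. The data
$$\Gamma_j=A,\qquad T_j=[h_j(x,p_j),1],\qquad G_j=\{-y_j\},\qquad C_j=[0,\infty),\qquad e_j=1$$
satisfy (H1), and $r_j=h_j$.

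Let $\delta,\epsilon$ be small and $x\in\Omega_p(\delta,\epsilon)$. If there is a largest $k\le j$ with $p_k\ne*$, then $|x_j-p_k|\le\delta+\epsilon$. On the set of all remaining indices, $x$ is constant. Hence $\kappa(p)=0$. Also $S(p)\ne\emptyset$, so the system is generalized L-P well-posed. Yet every constant sequence is a solution for $p\equiv*$, so the conclusion of Corollary 4.6 fails. This happens in each of three situations.

- For $A=\{0,1\}$, all hypotheses hold except the connectedness of $P_0=A$.
- For $A=[0,1]$, all hypotheses hold except (3.1).
- For $A=\{0,1\}$ and $P$ reduced to $\{*\}$, conditions (H1) and (H2) hold and $P$ is connected, but no parameter makes $r_j$ vanish when $x_j\ne x_{j-1}$.
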